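# Noise-Adapted Convergence of a Complex Muon Method

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We study the problem

$$\min_{B\in\mathbb R^{m\times n}} f(B),\qquad m\le n,$$

in which a query at $B$ returns $\nabla f(B)+Z_B$ with fresh mean-zero noise $Z_B$. The standard example is a sample gradient of $f(B)=\mathbb E f(B,\xi)$. We write $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}(X^*Y)$, and $\|\cdot\|_s$ denotes the Schatten norm of a matrix or the $\ell_s$ norm of a vector.

Hu [6] derives a Muon-type step from a Wasserstein robust subproblem. The main result there, Theorem 8, states that with high probability

$$\frac1T\sum_{t<T}\|\nabla f(B_t)\|_{nuc}^2\le\frac{8L_w(f(B_0)-f^*)}{T}+\frac8T\sum_{t<T}C_t^2. \tag{1}$$

Here $L_w$ is the $W_1$-Lipschitz constant of the gradient law, and $C_t$ bounds the nuclear-norm error of the batch gradient. Noise therefore enters (1) through a ball. We replace that ball by an ellipsoid shaped by the row and column covariances of the noise. The method does not estimate these covariances. It takes the polar factor of a complex matrix built from two batches.

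**Algorithm 1** Complex MUON

1. Set $B_0\leftarrow0$.
2. **For** $t=0,\dots,T-1$:
   - Draw two independent batches of $b$ gradients at $B_t$, with means $\overline G_t$ and $\overline G_t'$.
   - $Y_t\leftarrow(\overline G_t+\mathrm i\,\overline G_t')/(1+\mathrm i)$.
   - $D_t\leftarrow\operatorname{Re}\big[(Y_tY_t^*+\tfrac{\tau^2}{b}I)^{-1/2}\,Y_t\big]$.
   - $B_{t+1}\leftarrow B_t-\eta D_t$.
3. **Return** a uniformly chosen $B_t$ with $t<T$.

The real part is taken entrywise. For $\tau=0$ the bracket means $UV^*$, where $U\Sigma V^*$ is the compact SVD of $Y_t$. The method uses $N=2bT$ samples.

**Assumption 1** (Smoothness). *We have $f(0)-f^*\le\Delta$, where $f^*=\inf f$, and $\|\nabla f(B)-\nabla f(B')\|_{nuc}\le L\|B-B'\|_{op}$ for all $B,B'$.*

**Assumption 2** (Noise). *One of the following holds.*

- **(S)** *For every $B$, the noise $Z_B$ has finite variance and the same law as $-Z_B$.*
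- **(M)** *For every $B$, $\mathbb E\|Z_B\|_F^3\le\sigma^3$.*

The Wasserstein assumption of [6] implies our Lipschitz condition with $L=L_w$, by Kantorovich–Rubinstein duality. Its light-tail assumption implies (M). Our upper bounds thus hold in the setting of (1).

### 1.1 Earlier Work and Results

For noise of nuclear-norm variance $\sigma^2$, Muon reaches nuclear-norm accuracy $\epsilon$ with $O(mL\Delta\sigma^2\epsilon^{-4})$ samples, and this is optimal for wide matrices. These results are due to Hübler, Pethick and Sra [7] and to Zhang and Lin [11], who also treat heavy tails. Tao, Yu, Zou and Zhang [9] obtain $O(\|\Sigma\|_{nuc}^2L\Delta\epsilon^{-4})$ when $\mathbb EZZ^\top\preceq\Sigma^2$. For Schatten-$s$ accuracy with $1\le s\le2$ and Frobenius variance $\sigma^2$, the general-norm analysis gives $O(m^{2/s-1}L\Delta\sigma^2\epsilon^{-4})$; see [8] and [7, Eq. (3)].

Under Assumptions 1 and 2 we prove the following.

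- **A noise-adapted bound** (Theorem 3). Apart from a term of small nuclear norm, the squared gradient entries, each divided by the noise level of its row and column, sum to $O(\sqrt{L\Delta/N})$ on average. Under (M) these noise levels include a regularizer that can be sent to zero as $N$ grows.
- **No dimension factor in the Schatten-4/3 norm** (Theorem 4). With Frobenius variance at most $\sigma^2$, $O(L\Delta\sigma^2\epsilon^{-4})$ samples suffice for $\epsilon\le\min\{\sigma,\sqrt{L\Delta}\}$. Under (M), where $\sigma$ bounds the third moment, we also need $\epsilon\le\sigma/m$. This removes the factor $\sqrt m$ from the bound above. It also implies the optimal nuclear-norm rate, since $\|G\|_{nuc}\le m^{1/4}\|G\|_{4/3}$.
- **The minimax rate for every unitarily invariant norm and every noise spectrum** (Theorems 4 and 5). For large $N$ and unrestricted width $n$, we determine this rate up to absolute constants. Algorithm 1 attains it without knowing the norm or the spectrum.

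The closest precursor of our bound is the coordinatewise one of Bernstein et al. [2] for signSGD under symmetric unimodal noise. Row and column second moments also underlie Shampoo [5], and Xie [10] studies the mean of the real polar factor under Gaussian noise. Our Theorem 1 is a weighted four-point version of the complex convexity of the trace class, a phenomenon due to Haagerup [4, Theorem 4.3]. Our lower bound uses the chain method of Arjevani et al. [1], together with the hidden-sign and Gaussian-masking argument of [11], where the sign encoding is credited to Jin.

## 2 Formulation Using a Complex Polar Factor

The real polar factor can lose the signal entirely. For scalar noise $Z=\pm1$ and $|g|<1$, we have $\mathbb E\operatorname{sign}(g+Z)=0$. The nuclear norm has flat real directions, but it is curved along every complex line, as the next inequality shows. Write $|W|=(W^*W)^{1/2}$.

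**Theorem 1.** *Let $W,H,X$ be complex matrices of the same size with $\|X\|_{op}\le1$. Then*

$$\frac14\sum_{k=0}^3\|W+\mathrm i^kH\|_{nuc}\ge\|W\|_{nuc}+\frac12\langle X,H\rangle-\frac14\operatorname{tr}\big(X^*|W^*|X\big)-\frac14\operatorname{tr}\big(X|W|X^*\big).$$

The two trace terms lead to the following measure of the gradient.

**Definition 1** (Noise-adapted norm). *Let $P_B=(\mathbb EZ_BZ_B^\top)^{1/2}$ and $Q_B=(\mathbb EZ_B^\top Z_B)^{1/2}$, with orthonormal eigenpairs $(p_i,u_i)$ and $(q_j,v_j)$. For $\tau\ge0$ set*

$$S_{B,\tau}(X)=\operatorname{tr}(X^\top P_BX)+\operatorname{tr}(XQ_BX^\top)+\tau\|X\|_F^2,\qquad \|E\|_{B,\tau}^2=\sum_{i,j}\frac{(u_i^\top Ev_j)^2}{p_i+q_j+\tau},$$

*with $0/0=0$ and $x/0=\infty$ for $x>0$.*

The functions $\frac12S_{B,\tau}$ and $\frac12\|\cdot\|_{B,\tau}^2$ are convex conjugates. When $\|E\|_{B,\tau}$ is finite,

$$|\langle X,E\rangle|\le S_{B,\tau}(X)^{1/2}\,\|E\|_{B,\tau}. \tag{2}$$

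**Theorem 2.** *Let $D$ be the direction that Algorithm 1 computes at $B$, and let $G=\nabla f(B)$. Under (S) put $\beta=0$. Under (M) take $\tau>0$ and put $\beta=\sigma^3/(b\tau^2)$. Then*

$$2\big(\mathbb E\langle G,D\rangle+\beta\big)\ \ge\ \max_{\|X\|_{op}\le1}\Big\{\langle X,G\rangle-\frac{S_{B,\tau}(X)}{2\sqrt b}\Big\}\ =\ \min_{A+E=G}\Big\{\|A\|_{nuc}+\frac{\sqrt b}{2}\|E\|_{B,\tau}^2\Big\}.$$

The middle expression has the form of the penalized robust subproblem (D2) of [6], restricted to the spectral unit ball. Its ground norm is now determined by the noise.

## 3 Convergence of Complex MUON beyond the Nuclear Norm

Fix a confidence parameter $\ell\ge1$. Throughout this section,

$$\omega=\sqrt{\frac{L\Delta\ell}{N}},\qquad\eta=\sqrt{\frac{\Delta}{8LT\ell}},\qquad\tau^2=\begin{cases}0&\text{under (S)},\\ \sigma^3/(b^{3/2}\omega)&\text{under (M)}.\end{cases} \tag{3}$$

**Theorem 3** (Main theorem). *Suppose Assumptions 1 and 2 hold, and run Algorithm 1 with any $b,T\ge1$ and the parameters (3). There are decompositions $\nabla f(B_t)=A_t+E_t$ such that*

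$$\frac1T\sum_{t<T}\Big(\frac{2}{\sqrt b}\|A_t\|_{nuc}+\|E_t\|_{B_t,\tau}^2\Big)\le64\sqrt{\frac{L\Delta\ell}{N}}, \tag{4}$$

*both in expectation and with probability at least $1-e^{-\ell}$.*

The average of $\|A_t\|_{nuc}$ is $O(\sqrt{L\Delta\ell/T})$, which corresponds to the first term of (1). The part $E_t$ takes the place of the radii $C_t$, and it is measured against the noise at $B_t$ itself. Under (S) there is no error floor, even with two samples per step.

### 3.1 Rates in Unitarily Invariant Norms

Let $\Phi$ be a unitarily invariant norm, so that $\Phi(G)$ is a symmetric gauge function $\varphi$ of the singular values of $G$ [3]. Normalize it by $\varphi(1,0,\dots,0)=1$.

Given $\nu_1\ge\dots\ge\nu_m>0$, say that the noise has *spectrum at most* $\nu$ if, for all $B$ and $i\le m$, the $i$-th largest eigenvalues of $P_B$ and $Q_B$ are at most $\nu_i$. Define

$$\kappa(\varphi,\nu)=\max\Big\{\varphi(a):\ \sum_{i\le m}a_i^2/\nu_i\le1\Big\}.$$

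**Theorem 4.** *In the setting of Theorem 3, the following bounds hold in expectation. They also hold simultaneously on the event (4).*

*(a) If the noise has spectrum at most $\nu$, then for every $\Phi$,*

$$\frac1T\sum_{t<T}\Phi(\nabla f(B_t))\le12\,\kappa(\varphi,\nu)\Big(\frac{L\Delta\ell}{N}\Big)^{1/4}+8\sqrt{m\tau\omega}+32\sqrt b\,\omega.$$

*The last two terms sum to $32\omega$ under (S) with $b=1$. Under (M) with $b=\lceil T^{3/4}\rceil$ they are $O(N^{-2/7})$, with a constant depending only on $m,\sigma,L,\Delta,\ell$.*

*(b) Suppose $\mathbb E\|Z_B\|_F^2\le\sigma^2$ for all $B$, which is automatic under (M). Let $0<\epsilon\le\min\{\sigma,\sqrt{L\Delta}\}$, and under (M) let also $\epsilon\le\sigma/m$. With $b=\lceil\sigma^2/\epsilon^2\rceil$ and $T=\lceil L\Delta\ell/\epsilon^2\rceil$,*

$$\frac1T\sum_{t<T}\|\nabla f(B_t)\|_{4/3}\le36\,\epsilon,\qquad N\le\frac{8L\Delta\sigma^2\ell}{\epsilon^4}.$$

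*(c) If $u,v$ are unit vectors with $u^\top P_Bu+v^\top Q_Bv\le\rho$ for all $B$, then*

$$\frac1T\sum_{t<T}|u^\top\nabla f(B_t)\,v|\le8\sqrt{(\rho+\tau)\,\omega}+32\sqrt b\,\omega.$$

Part (c) contains directional information that singular values do not carry. For example, under (S) with $b=1$, an entry whose row and column are noiseless converges at rate $N^{-1/2}$, however noisy the other entries are.

### 3.2 A Matching Lower Bound

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. Let $\nu$ be as above, let $a\in\mathbb R_{\ge0}^m$ satisfy $\sum_ia_i^2/\nu_i\le1$, and let $N\ge4m^2\nu_1^2/(L\Delta)$. For some $n$ there is a random instance on $\mathbb R^{m\times n}$ that satisfies Assumption 1 and has Gaussian noise of spectrum at most $\nu$, on which the output $\widehat B$ of every randomized algorithm making $N$ gradient queries obeys*

$$\mathbb E\big\|\text{row }i\text{ of }\nabla f(\widehat B)\big\|_2\ge c\,a_i\Big(\frac{L\Delta}N\Big)^{1/4},\qquad\mathbb E\,\Phi(\nabla f(\widehat B))\ge c\,\varphi(a)\Big(\frac{L\Delta}N\Big)^{1/4}$$

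*for every $i$ and every $\Phi$.*

**Remark 1.** This Gaussian noise satisfies (S). It also satisfies (M) for any $\sigma\ge2\|\nu\|_2$, because $\mathbb E\|Z\|_F^4\le3\|\nu\|_2^4$. In either class, for large $N$ and unrestricted $n$, the minimax error is therefore

$$\Theta\big(\kappa(\varphi,\nu)\,(L\Delta/N)^{1/4}\big).$$

For the Schatten-$s$ norm with $1\le s\le2$, Hölder's inequality gives $\kappa^2=\|\nu\|_{s/(2-s)}$. The sample complexity for small $\epsilon$ is then

$$\Theta\big(\|\nu\|_{s/(2-s)}^2\,L\Delta\,\epsilon^{-4}\big).$$

**Remark 2.** Suppose that only $\sigma$ is prescribed, and let $K_\Phi=\sup_G\Phi(G)/\|G\|_{4/3}$. For large $N$, Theorem 4(b) gives error $O(K_\Phi(L\Delta\sigma^2/N)^{1/4})$.

This is sharp. Take a positive nonincreasing vector $x$ with $\|x\|_{4/3}=1$ and $\varphi(x)\ge K_\Phi/2$, and apply Theorem 5 with $\nu_i=\sigma x_i^{2/3}/2$ and $a=\sqrt{\sigma/2}\,x$. So, up to constants, Schatten-4/3 is the largest unitarily invariant norm with a dimension-free leading term. This makes the comparison of norms in [6, Remark 1] quantitative. For Schatten-$s$ accuracy, the factor $m^{2/s-1}$ improves to the optimal $m^{\max\{4/s-3,\,0\}}$.

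**Remark 3.** The results have the following limits.

- In the nuclear norm itself we recover the known rate, which cannot be improved under our assumptions.
- The terms $\|A_t\|_{nuc}$ in (4) are averaged, whereas (1) averages squares.
- Infinite variance is not covered, and neither is asymmetric noise without a third moment.
- The noise law in Theorem 5 is not Wasserstein-Lipschitz in $B$. Optimality is thus proved under Assumptions 1 and 2, and is not claimed for the smaller class of [6].

## A Proof of Theorem 1

No term of the inequality changes if we pad the three matrices with zeros, or multiply them on the left by a common unitary. We may therefore assume that $W$ is square and positive semidefinite, so that $|W|=|W^*|=W$.

Let $K$ be skew-Hermitian with $\|K\|_{op}\le1$. The matrix $J=(I-K^*K)^{1/2}$ commutes with $K$, so $J\pm K$ are unitary. Moreover $J\succeq I-K^*K$. Hence, for every $H'$,

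$$\begin{aligned}\tfrac12\big(\|W+H'\|_{nuc}+\|W-H'\|_{nuc}\big)&\ge\tfrac12\big(\langle J+K,W+H'\rangle+\langle J-K,W-H'\rangle\big)\\&=\operatorname{tr}(JW)+\langle K,H'\rangle\\&\ge\|W\|_{nuc}-\operatorname{tr}(K^*KW)+\langle K,H'\rangle.\end{aligned} \tag{5}$$

Put $K_1=(X-X^*)/2$ and $K_2=(X+X^*)/(2\mathrm i)$. Both are skew-Hermitian contractions, and $X=K_1+\mathrm iK_2$. Direct expansion gives

$$\langle K_1,H\rangle+\langle K_2,-\mathrm iH\rangle=\langle X,H\rangle,\qquad K_1^*K_1+K_2^*K_2=\tfrac12(X^*X+XX^*).$$

Averaging (5) over $(K,H')=(K_1,H)$ and $(K_2,-\mathrm iH)$ proves the claim. ∎

## B Proof of Theorem 2

Put $\lambda=\tau/\sqrt b$. For $Y\in\mathbb C^{m\times n}$ define

$$\psi(Y)=\operatorname{tr}(YY^*+\lambda^2I)^{1/2}=\big\|[\,Y,\ \lambda I\,]\big\|_{nuc}.$$

This function is convex and satisfies $\psi(\mathrm iY)=\psi(Y)$. Its gradient is $\Pi(Y)=(YY^*+\lambda^2I)^{-1/2}Y$. When $\lambda=0$, we let $\Pi(Y)$ be the polar factor, which is a subgradient.

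**Lemma 1.** *If $\lambda>0$, then $\big|\frac{d^3}{dt^3}\psi(Y+tV)\big|\le\frac{4}{\pi\lambda^2}\|V\|_F^3$ for all $Y,V$ and all real $t$.*

*Proof.* Write $\widetilde Y=\begin{pmatrix}0&Y\\Y^*&0\end{pmatrix}$. Then $\widetilde{\Pi(Y)}=\widetilde Y(\widetilde Y^2+\lambda^2I)^{-1/2}$. For real $x$,

$$\frac{x}{\sqrt{x^2+\lambda^2}}=\frac2\pi\int_0^\infty\operatorname{Re}\frac{1}{x+\mathrm i\sqrt{\lambda^2+z^2}}\,dz.$$

With $R_z=(\widetilde Y+t\widetilde V+\mathrm i\sqrt{\lambda^2+z^2}\,I)^{-1}$, it follows that

$$\frac{d}{dt}\psi(Y+tV)=\frac1\pi\int_0^\infty\operatorname{Re}\operatorname{tr}(\widetilde VR_z)\,dz.$$

Since $\|R_z\|_{op}\le(\lambda^2+z^2)^{-1/2}$, we may differentiate twice more under the integral. The result is $\frac2\pi\int_0^\infty\operatorname{Re}\operatorname{tr}\big((\widetilde VR_z)^3\big)\,dz$. By Hölder's inequality, the trace has modulus at most $2\|V\|_F^3(\lambda^2+z^2)^{-3/2}$. Finally, $\int_0^\infty(\lambda^2+z^2)^{-3/2}dz=\lambda^{-2}$. ∎

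The matrix formed by the algorithm is $Y=G+W$, where

$$W=\frac1b\sum_{j\le b}V_j,\qquad V_j=\frac{Z_j+\mathrm iZ_j'}{1+\mathrm i},$$

and all $Z_j,Z_j'$ are independent copies of $Z_B$.

**Lemma 2.** *For every integer $k$, $|\mathbb E\psi(G+W)-\mathbb E\psi(G+\mathrm i^kW)|\le\beta$.*

*Proof.* Multiplying $V_j$ by $\mathrm i$ replaces $(Z_j,Z_j')$ by $(-Z_j',Z_j)$. Under (S) this preserves the law, which proves the claim.

Under (M) it preserves the mean and covariance of $V_j$, viewed as a real vector. Also $\mathbb E\|V_j\|_F^3\le\sigma^3$, by convexity and the identity $\|V_j\|_F^2=(\|Z_j\|_F^2+\|Z_j'\|_F^2)/2$.

Following Lindeberg's method, replace $V_j$ by $\mathrm i^kV_j$ one index at a time. At each replacement, expand $\psi$ to second order around the sum of the remaining terms, which is independent of $V_j$. The two Taylor polynomials have equal expectations. By Lemma 1, the remainders total at most

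$$b\cdot2\cdot\frac16\cdot\frac{4}{\pi\lambda^2}\cdot\frac{\sigma^3}{b^3}\le\frac{\sigma^3}{b\tau^2}.\qquad∎$$

Since $G$ is real and $\psi$ is convex,

$$\langle G,D\rangle=\langle G,\Pi(G+W)\rangle\ge\psi(G+W)-\psi(W).$$

Lemma 2 and the identity $\psi(G+\mathrm i^{-k}W)=\psi(W+\mathrm i^kG)$ now give

$$\mathbb E\langle G,D\rangle+\beta\ge\mathbb E\Big[\frac14\sum_{k=0}^3\psi(W+\mathrm i^kG)-\psi(W)\Big]. \tag{6}$$

Let $\widehat W=[\,W,\ \lambda I\,]$. We have $\mathbb EW=0$, $\mathbb EWW^*=P_B^2/b$ and $\mathbb EW^*W=Q_B^2/b$. Operator concavity of the square root [3] yields

$$\mathbb E|\widehat W^*|\preceq\big(P_B^2/b+\lambda^2I\big)^{1/2}\preceq\frac{P_B+\tau I}{\sqrt b},\qquad\mathbb E|\widehat W|\preceq\begin{pmatrix}Q_B/\sqrt b&0\\0&\lambda I\end{pmatrix}.$$

Fix a real $X$ with $\|X\|_{op}\le1$. Apply Theorem 1 to $\widehat W$, $[\,G,\ 0\,]$ and $[\,X,\ 0\,]$, and take expectations. This bounds the right side of (6) from below by

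$$\frac12\langle X,G\rangle-\frac{S_{B,\tau}(X)}{4\sqrt b},$$

which proves the inequality in the theorem.

The maximum over $X$ is the conjugate, at $G$, of the sum of the indicator of the spectral unit ball and the finite convex function $S_{B,\tau}/(2\sqrt b)$. Their conjugates are $\|\cdot\|_{nuc}$ and $\frac{\sqrt b}2\|\cdot\|_{B,\tau}^2$. Fenchel duality gives the stated equality, with the minimum attained. ∎

## C Proof of Theorem 3

Write $G_t=\nabla f(B_t)$, $F_t=f(B_t)-f^*$ and $\zeta_t=\langle G_t,D_t\rangle$. Let $\mu_t$ be the conditional mean of $\zeta_t$ given the past. Put

$$\alpha=\sqrt{8L\Delta\ell/T}=4\sqrt b\,\omega.$$

The choices (3) give $\eta T\alpha=\Delta$, $\beta\le\alpha$ and $TL\eta^2\le\Delta$.

Let $(A_t,E_t)$ attain the minimum in Theorem 2 at $B_t$. That theorem shows that $\mu_t+\beta\ge0$, and that (4) follows from

$$\eta\sum_{t<T}(\mu_t+\beta)\le4\Delta. \tag{7}$$

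The matrix $D_t$ is the average of a contraction and its complex conjugate, so $\|D_t\|_{op}\le1$. By smoothness, for every $u\le T$,

$$F_u\le\Delta-\eta\sum_{t<u}\zeta_t+\frac{TL\eta^2}{2}\le\frac32\Delta-\eta\sum_{t<u}\zeta_t. \tag{8}$$

Taking expectations at $u=T$, and using $F_T\ge0$ and $\eta T\beta\le\Delta$, proves (7) in expectation.

For the probability bound, put $\theta=\ell/(T\alpha)$. Since $|\zeta_t|\le\|G_t\|_{nuc}$, Hoeffding's lemma shows that

$$\exp\Big(\theta\sum_{t<u}(\mu_t-\zeta_t)-\frac{\theta^2}{2}\sum_{t<u}\|G_t\|_{nuc}^2\Big)$$

is a supermartingale. By Ville's maximal inequality, with probability at least $1-e^{-\ell}$,

$$\sum_{t<u}(\mu_t-\zeta_t)\le T\alpha+\frac\theta2\sum_{t<u}\|G_t\|_{nuc}^2\qquad\text{for all }u\le T. \tag{9}$$

On this event we show by induction that $F_u\le4\Delta$. Suppose that this holds at all earlier times. Smoothness, applied to one exact steepest descent step, gives $\|G_t\|_{nuc}^2\le2LF_t\le8L\Delta$ for $t<u$. The right side of (9) is then at most $T\alpha+4L\Delta\ell/\alpha=\frac32T\alpha$. Substituting in (8),

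$$F_u\le3\Delta-\eta\sum_{t<u}\mu_t\le4\Delta-\eta\sum_{t<u}(\mu_t+\beta)\le4\Delta.$$

This closes the induction. At $u=T$, the same display and $F_T\ge0$ give (7). ∎

## D Proof of Theorem 4

By (4) and Jensen's inequality, both in expectation and on the event (4),

$$\frac1T\sum_{t<T}\|A_t\|_{nuc}\le32\sqrt b\,\omega,\qquad\frac1T\sum_{t<T}\|E_t\|_{B_t,\tau}\le8\sqrt\omega. \tag{10}$$

**(a)** The normalization gives $\Phi(A_t)\le\|A_t\|_{nuc}$. Choose $X$ in the dual unit ball of $\Phi$ with $\langle X,E_t\rangle=\Phi(E_t)$. Its singular values $x_1\ge\dots\ge x_m$ satisfy $x_1\le1$, and $\sum_ia_ix_i\le\varphi(a)$ for all $a$. Maximizing over $\sum_ia_i^2/\nu_i\le1$ shows that $\sum_i\nu_ix_i^2\le\kappa^2$. Von Neumann's trace inequality then gives

$$S_{B_t,\tau}(X)\le\sum_i(2\nu_i+\tau)x_i^2\le2\kappa^2+m\tau.$$

The bound follows from (2) and (10). If $b=\lceil T^{3/4}\rceil$, then $b=\Theta(N^{3/7})$ and $\tau=O(N^{-1/14})$, so both remainder terms are $O(N^{-2/7})$.

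**(b)** We have $\|P_B\|_F^2=\|Q_B\|_F^2=\mathbb E\|Z_B\|_F^2\le\sigma^2$. If $\|X\|_4\le1$, Cauchy–Schwarz gives $S_{B,\tau}(X)\le2\sigma+\tau\sqrt m$. The Schatten-4 norm is dual to the Schatten-4/3 norm, so by (2) and (10) the average is at most

$$8\sqrt{(2\sigma+\tau\sqrt m)\,\omega}+32\sqrt b\,\omega. \tag{11}$$

The choice of $T$ gives $\sqrt b\,\omega=\sqrt{L\Delta\ell/(2T)}\in[\epsilon/2,\ \epsilon/\sqrt2]$. Hence $\sigma\omega\le\epsilon^2/\sqrt2$. Under (M) we also have $\tau^2\le2\sigma\epsilon\le2\sigma^2/m$. So (11) is at most $\big(8\sqrt{1+\sqrt2}+16\sqrt2\big)\epsilon\le36\epsilon$. Each ceiling at most doubles its argument, which gives the bound on $N$.

**(c)** Apply (2) with $X=uv^\top$, and use $|u^\top A_tv|\le\|A_t\|_{nuc}$ together with (10). ∎

## E Proof of Theorem 5

We first treat a single row, by a variant of the argument in [11]. Vector norms in this section are Euclidean.

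**Lemma 3.** *Let $L,\Delta,\nu>0$ and $N\ge\nu^2/(L\Delta)$. For every sufficiently large integer $M$, there are a random function $h$ on a Euclidean space and an unbiased gradient oracle such that:*

1. *$\nabla h$ is $L$-Lipschitz and $h(0)-\inf h\le\Delta$.*
2. *At each point, the noise consists of independent $\mathcal N(0,\nu^2/(2M))$ variables in at most $2M$ coordinates, and is zero elsewhere.*
3. *Every algorithm making $N$ queries has $\mathbb E\|\nabla h(\hat x)\|\ge c_0(L\Delta\nu^2/N)^{1/4}$, where $c_0>0$ is absolute.*

*Proof.* **The function.** Fix a smooth nondecreasing $\Gamma$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Put $A_0=1+\sup\Gamma'$. Let $\theta_1,\dots,\theta_K$ be independent and uniform on $\{\pm M^{-1/2}\}^M$. For $x=(x_1,\dots,x_K)\in(\mathbb R^M)^K$ set

$$u_j=\sqrt{1+\|x_j\|^2},\qquad v_j=x_j/u_j,\qquad y_j=\langle\theta_j,v_j\rangle,\qquad y_0=1,$$

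$$\phi_\theta(x)=\sum_{j=1}^K\Big[\frac{u_j}4-\Gamma(y_{j-1})(1+y_j)\Big].$$

We have $\nabla u_j=v_j$ and $\nabla y_j=(\theta_j-y_jv_j)/u_j$, with $\|\theta_j-y_jv_j\|\le1$. The Hessians of $u_j$ and $y_j$ are bounded by absolute constants, and each summand involves at most two adjacent blocks. So $\nabla\phi_\theta$ is $L_0$-Lipschitz for an absolute $L_0\ge1$. Also $\phi_\theta(0)-\inf\phi_\theta\le2K$.

We claim that

$$y_K\le1/4\quad\Longrightarrow\quad\|\nabla\phi_\theta(x)\|\ge1/64. \tag{12}$$

Let $j$ be the first index with $y_j<1/2$. Since $\Gamma(y_{j-1})=1$ and $\Gamma'\ge0$, block $j$ of the gradient equals $\frac14v_j-z(\theta_j-y_jv_j)$ for some $z\ge1/u_j$.

- If $z\le3/16$, then $u_j\ge16/3$ and $\|v_j\|\ge7/8$. The block has norm at least $7/32-3/16=1/32$.
- If $z>3/16$, its inner product with $-\theta_j$ is at least $\frac3{16}(1-y_j^2)-\frac14y_j$. This concave function is at least $1/64$ on $[-1,1/2]$.

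This proves (12).

**The oracle.** Let $k(x)=\max\{j\ge0:y_j>1/4\}$. The oracle returns $\nabla\phi_\theta(x)$ plus independent $\mathcal N(0,\rho^2/(2M))$ noise in the coordinates of blocks $k(x)$ and $k(x)+1$, omitting blocks that do not exist. Suppose that

$$K\rho^2\ge256A_0^2N. \tag{13}$$

Fix an algorithm, and let $N_j$ count its queries with $k(x)=j-1$. Choose $j\in\{1,\dots,K\}$ with $\mathbb EN_j\le N/K$. Let $\mathcal F$ be the event that some query, or the output, has $k(x)\ge j$.

Consider a reference experiment in which $\theta$ is drawn as before, but queries are answered by the oracle for $(\theta_1,\dots,\theta_{j-1},0,\dots,0)$. The event $\mathcal F$ is still defined through the true $\theta$. In this experiment the algorithm's points are independent of $\theta_j,\dots,\theta_K$. By Hoeffding's inequality, $\mathcal F$ has reference probability at most $(N+1)Ke^{-M/32}$, which is at most $e^{-M/64}$ for large $M$.

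At a point with $k(x)<j$, the two oracles have the same covariance, and their means differ by $-\nabla[\Gamma(y_{j-1})y_j]$. This vector vanishes unless $k(x)=j-1$. In that case it is supported on the noisy blocks and has norm at most $A_0$, so the Kullback–Leibler divergence between the two answers is at most $A_0^2M/\rho^2$.

Stop both experiments at the first point with $k(x)\ge j$, before it is answered. By the chain rule, the divergence of the true joint law of $\theta$ and the stopped transcript from the reference law is at most $A_0^2M\rho^{-2}\,\mathbb EN_j$. Applying data processing to the indicator of $\mathcal F$ gives

$$\Pr(\mathcal F)\cdot\frac M{64}\le\frac{A_0^2MN}{K\rho^2}+\log2.$$

By (13), $\Pr(\mathcal F)\le1/2$ once $M\ge256$. With (12), this gives $\mathbb E\|\nabla\phi_\theta(\hat x)\|\ge1/128$.

**Scaling.** Take

$$K=\Big\lceil\frac{12A_0\sqrt{NL\Delta}}{\nu}\Big\rceil,\qquad\gamma^2=\frac{L\Delta}{2L_0K},\qquad\rho=\frac\nu\gamma,\qquad h(x)=\frac{\Delta}{2K}\,\phi_\theta\Big(\frac{2K\gamma}{\Delta}x\Big),$$

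and multiply the oracle's answers by $\gamma$. Properties 1 and 2 hold, and so does (13). Since $NL\Delta\ge\nu^2$, we have $K\le13A_0\sqrt{NL\Delta}/\nu$, and hence $\gamma^2\ge\nu\sqrt{L\Delta/N}/(26A_0L_0)$. The expected gradient norm is at least $\gamma/128$, which proves property 3. ∎

To prove the theorem, put $w_i=\frac12(a_i^2/\nu_i+1/m)$. Then $\sum_iw_i\le1$ and $N\ge\nu_i^2/(w_i^2L\Delta)$. Draw independent instances $h_i$ from Lemma 3, with parameters $(w_iL,\ w_i\Delta,\ \nu_i)$ and a common large $M\ge\nu_1^2/\nu_m^2$.

Assign each $i$ its own block of columns, and let $x^{(i)}$ be the part of row $i$ of $B$ in that block. Define

$$f(B)=\sum_ih_i(x^{(i)}).$$

A query to $f$ calls each of the $m$ oracles once, with independent noise.

The rows of $\nabla f$ have disjoint supports, so its singular values are the row norms. The same holds for differences of gradients. Since $\|x^{(i)}-x'^{(i)}\|\le\|B-B'\|_{op}$ and $\sum_iw_i\le1$, Assumption 1 holds.

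The matrix $\mathbb EZ_BZ_B^\top$ is diagonal with $i$-th entry at most $\nu_i^2$. The matrix $\mathbb EZ_B^\top Z_B$ is diagonal with entries at most $\nu_1^2/(2M)\le\nu_m^2$. So the noise has spectrum at most $\nu$.

An algorithm for $f$ yields an $N$-query algorithm for $h_i$, by simulating the other rows. Lemma 3 therefore gives

$$\mathbb E\|\nabla h_i(\hat x^{(i)})\|\ge c_0\sqrt{w_i\nu_i}\,\Big(\frac{L\Delta}N\Big)^{1/4}\ge\frac{c_0}{\sqrt2}\,a_i\Big(\frac{L\Delta}N\Big)^{1/4}.$$

This is the first claim. The gauge $\varphi$ is convex, and it is coordinatewise nondecreasing on $\mathbb R^m_{\ge0}$, so Jensen's inequality gives the second. ∎
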